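# From the Maximum to the Sum: Quickest Detection with Confusing Change under Finite-Horizon False Alarm Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quickest change detection (QCD) with confusing change, an alarm should follow a *bad change* but not a *confusing change*. Let $d_0$ and $d_C$ be the delays of the Cumulative Sum (CuSum) procedures with threshold $\log\gamma$ that test the bad distribution against the pre-change and the confusing distribution. Chen, Zuo, Veeravalli, and Towsley gave a first-order lower bound $\max\{d_0,d_C\}$ and a procedure, `S-CuSum`, with delay $d_0+d_C$. We determine how far this sum can be improved when the probability of a false alarm by time $n$ must also be at most $n/\gamma$, as it is for `S-CuSum`. If $d_0$ and $d_C$ vary regularly in $\log\gamma$ with a common index $\alpha\in[0,1]$, a recursive procedure has first-order delay at most
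$$\exp\int_0^1\log\big|d_0+e^{i\pi\alpha v}d_C\big|\,dv .$$
No procedure does better when the two log-likelihood ratios are tail independent. The formula gives the maximum at $\alpha=1$, which includes finite Kullback–Leibler (KL) divergences, and the sum at $\alpha=0$. Heavy-tailed examples realize every ratio in $(1,2]$ between the optimal delay and the maximum. Under the same requirement, their second procedure, `J-CuSum`, is asymptotically at least four times slower than `S-CuSum` in their challenging Gaussian example, whatever its thresholds.

## I. Introduction

Quickest change detection asks for a stopping rule that reacts soon after the distribution of a data stream changes and rarely reacts before. In the classical problem, the CuSum procedure [2] is first-order optimal, and its delay is the logarithm of the mean time to false alarm divided by a KL divergence [3]–[5].

Some changes should be ignored. For example, an interferer that moves from one antenna to another may be harmless, while the arrival of a second interferer is not. Chen, Zuo, Veeravalli, and Towsley [1] model this with a pre-change density $f_0$ that turns into either a bad density $f_B$ or a confusing density $f_C$. Their `S-CuSum` procedure first rules out $f_0$ and then rules out $f_C$, so it pays the sum of two CuSum delays. Their lower bound is the larger of the two. They also propose `J-CuSum`, which runs both tests together, and they leave open the gap between its delay and the lower bound.

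This work shows that the gap can be intrinsic. Among procedures with the finite-horizon false alarm guarantee of `S-CuSum`, the optimal delay can be any multiple between one and two of the larger CuSum delay. The reason is that evidence against $f_C$ counts only if it comes after evidence against $f_0$. This costs nothing to first order when evidence accumulates steadily, but it is expensive when evidence comes in rare large pieces. For fixed distributions, the latter requires both divergences to be infinite, as when Gaussian noise turns into Cauchy noise.

The closest earlier work is that of Lau and Tay [6]. They maximize the null likelihood over the time of a nuisance change, and we borrow this statistic. Under fourth-moment conditions and unequal divergences, their window-limited procedure already achieves the maximum of the two delays to first order, so we do not claim that rate as new. In change diagnosis, Nikiforov [7] and Warner and Fellouris [8] study recursive procedures under finite divergences. The latter explain how pre-change data cause misidentification, and their Adaptive Matrix CuSum uses the same reset as `J-CuSum`. The weakness of a constraint on the mean alone is discussed in [9], [10]. Our false alarm requirement is the one that Ramdas [11] uses for i.i.d. composite nulls; see also [12]. These delay analyses identify a coefficient of $\log\gamma$, which is zero for heavy-tailed likelihood ratios. We know of no earlier determination of the optimal delay with a confusing change in that regime. Our computation uses Spitzer's identity [13], and related integrals occur in the fluctuation theory of stable laws [14], [15].

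The paper proceeds as follows. In Section II, we state the problem. In Section III, we explain why the order of evidence matters. In Section IV, we describe a recursive procedure. In Section V, we show that it is first-order optimal without moment conditions, evaluate the optimal delay under regular variation (Theorem 3, the main result), and draw consequences for `S-CuSum` and `J-CuSum`. Section VI gives examples and Section VII concludes. The proofs are in the appendices.

## II. Problem Formulation & Preliminary

Let $f_0,f_C,f_B$ be densities of mutually absolutely continuous distributions, with $f_B\ne f_0$ and $f_B\neq f_C$. We allow $f_C=f_0$, which is the classical problem. Under $\mathbb P_{\nu,f_*}$, $*\in\{B,C\}$, the observations $X_1,X_2,\dots$ are independent, with density $f_0$ for $t<\nu$ and $f_*$ for $t\ge\nu$. The value $\nu=\infty$ means no change. Plain $\mathbb P$ and $\mathbb E$ refer to $\mathbb P_{1,f_B}$. Put
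$$W[t]=\log\frac{f_B(X_t)}{f_0(X_t)},\qquad \Lambda[t]=\log\frac{f_B(X_t)}{f_C(X_t)},$$
and let $S_n$ and $U_n$ be their respective partial sums. We write $(W,\Lambda)$ for a generic pair. The divergences $I_0=\mathbb E W$ and $I_C=\mathbb E\Lambda$ lie in $(0,\infty]$. Stopping times satisfy $T\geq1$ and may be randomized.

**False Alarm Measure.** Let $\gamma>1$. The class $\mathcal C_\gamma$ of [1] consists of the stopping times with $\mathbb E_{\nu,f_C}[T]\ge\gamma$ for all $1\le\nu\le\infty$. We work in the subclass
$$\mathcal C^*_\gamma=\big\{T\in\mathcal C_\gamma:\ \mathbb P_{\nu,f_C}[T\le n]\le n/\gamma\ \text{ for all } n\ge1,\ 1\le\nu\le\infty\big\}.\tag{1}$$
A large mean is compatible with frequent early alarms, and (1) excludes them. The lower bound argument of [1] also uses a short-horizon inequality of this kind, which we make part of the specification. Our upper bounds hold in both classes. Our lower bounds are claimed only for $\mathcal C_\gamma^*$.

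**Delay Measure.** We use Pollak's criterion,
$$\mathrm{WADD}(T)=\sup_{\nu\ge1}\mathbb E_{\nu,f_B}[T-\nu+1\mid T\ge\nu],$$
which counts one more sample than in [1]. Our lower bounds use only $\nu=1$, and our upper bounds hold for every pre-change history. All results therefore also hold for Lorden's criterion.

**Optimization Problem.** We study
$$V(\gamma)=\inf_{T\in\mathcal C^*_\gamma}\mathrm{WADD}(T)$$
as $\gamma\to\infty$. The densities are fixed unless stated otherwise.

**Benchmarks.** The CuSum statistic of $W$ is
$$A[0]=0,\qquad A[t]=(A[t-1]+W[t])^+ .$$
Let $d_0=d_0(\gamma)$ be its mean time to reach $\log\gamma$ under $\mathbb P$. Define $d_C$ in the same way from $\Lambda$.

`S-CuSum` runs the CuSum of $W$ up to a threshold $b_0$. From the next observation on, it runs a fresh CuSum of $\Lambda$ up to a threshold $b_C$. We take $b_0=b_C=\log\gamma$, so its delay is $d_0+d_C$.

`J-CuSum` runs both statistics from the start and freezes each once it reaches its threshold. It resets the second to zero whenever the first is zero. It stops when both are at or above their thresholds.

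## III. Characterization of the Hardest Instances

An alarm at time $n$ must reject $n+1$ harmless explanations of the data: $f_0$ for the first $j$ samples and $f_C$ for the rest, where $0\le j\le n$. Following [6], we measure the evidence by the smallest of the log-likelihood ratios,
$$Z_{k,n}=\min_{k\le j\le n}\big\{(S_j-S_k)+(U_n-U_j)\big\},\qquad Z_n=Z_{0,n}.$$
The mean time that the evidence spends below a level $b$ is
$$H(b)=\sum_{n\ge0}\mathbb P[Z_n<b].$$

The evidence $Z_n$ can be much smaller than both $S_n$ and $U_n$. To see this, take small $p_0,p_C>0$ and three letters $\mathsf a,\mathsf c,\mathsf o$. Give $(\mathsf a,\mathsf c)$ the probabilities
$$f_B:\ (p_0,\ p_C),\qquad f_0:\ (p_0/\gamma,\ p_C),\qquad f_C:\ (p_0,\ p_C/\gamma),\tag{2}$$
and put the remaining mass on $\mathsf o$. One $\mathsf a$ rules out $f_0$, and one $\mathsf c$ rules out $f_C$. However, a $\mathsf c$ followed by an $\mathsf a$ is just what a confusing change between them would produce. A valid procedure must therefore wait for an $\mathsf a$ and then for a $\mathsf c$, as `S-CuSum` does.

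The distributions in (2) depend on $\gamma$. Heavy tails produce the same effect for fixed distributions. Let $\varphi$ be the standard normal density, let $g$ be a positive heavy-tailed density, and consider two sensors with
$$f_0=\varphi\otimes g,\qquad f_C=g\otimes\varphi,\qquad f_B=g\otimes g.\tag{3}$$
Impulsive noise initially affects the second sensor. A confusing change moves it to the first, and a bad change puts it on both. A few large readings now carry much of the evidence, and their order matters.

## IV. Capped CuSum Procedure

Instead of delaying or resetting the second statistic, we cap it by the first. Let $Y[0]=0$ and
$$Y[t]=\min\big\{(Y[t-1]+\Lambda[t])^+,\ A[t]\big\},$$
$$T_{\texttt{Cap}}=\inf\{t\ge1:\ Y[t]\ge\log\gamma\}.$$
Evidence against $f_C$ is thus stored only up to the amount of evidence already held against $f_0$. Neither statistic is frozen. Like the procedures of [1], `Cap-CuSum` keeps two numbers and does a constant amount of work per observation.

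## V. Theoretical Guarantees

We begin with a lower bound that needs no moment or tail condition.

**Theorem 1 (Detection Delay Lower Bound).** *There is a constant $K$, depending only on $f_0,f_C,f_B$, such that for every $\gamma>1$ and every $T\in\mathcal C^*_\gamma$,*
$$\mathrm{WADD}(T)\ge\mathbb E[T]\ge H(\log\gamma)-K\big(1+\log H(\log\gamma)\big).$$

The proof is in Appendix A. A change of measure in the manner of [5] shows that $Z_T$ cannot fall far below $\log\gamma$ on average. Superadditivity of $Z$ turns this into a bound on $\mathbb E[T]$.

**Theorem 2 (False Alarm and Detection Delay Guarantees).** *For every $\gamma>1$, both `Cap-CuSum` and `S-CuSum` belong to $\mathcal C^*_\gamma$, and*
$$\mathrm{WADD}(T_{\texttt{Cap}})\le H(\log\gamma).$$

**Corollary 1.** *As $\gamma\to\infty$, we have $V(\gamma)\sim\mathrm{WADD}(T_{\texttt{Cap}})\sim H(\log\gamma)$ and*
$$(1-o(1))\max\{d_0,d_C\}\le V(\gamma)\le d_0+d_C .$$
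*If $\min\{I_0,I_C\}<\infty$, then $V(\gamma)\sim\max\{d_0,d_C\}\sim\log\gamma/\min\{I_0,I_C\}$.*

Both are proved in Appendix B. For false alarms, we compare each procedure with a CuSum that is told when the confusing change occurs.

We now locate $V(\gamma)$ between the two bounds. For $0\le\alpha\le1$, define
$$M_\alpha(x,y)=\exp\int_0^1\log\big|x+e^{i\pi\alpha v}y\big|\,dv .$$
For $x,y>0$, this is continuous and strictly decreasing in $\alpha$. Clearly $M_0(x,y)=x+y$, and Jensen's formula gives $M_1(x,y)=\max\{x,y\}$. Recall that a positive function $F$ is regularly varying with index $\alpha$ if $F(cb)/F(b)\to c^\alpha$ as $b\to\infty$, for every $c>0$.

**Theorem 3 (Sharp Detection Delay).** *Suppose that $d_0$ and $d_C$ are regularly varying functions of $\log\gamma$ with the same index $\alpha\in[0,1]$.*

*(i) Whatever the dependence between $W$ and $\Lambda$,*
$$V(\gamma)\le\mathrm{WADD}(T_{\texttt{Cap}})\le(1+o(1))\,M_\alpha(d_0,d_C).$$

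*(ii) If, in addition, $W$ and $\Lambda$ are tail independent, that is,*
$$\mathbb P[W>x,\ \Lambda>x]=o\big(\mathbb P[W>x]+\mathbb P[\Lambda>x]\big)\quad\text{as }x\to\infty,\tag{4}$$
*then $V(\gamma)\sim M_\alpha(d_0,d_C)$.*

The proof is in Appendix C. It starts from an exact formula for the Laplace transform of $H$, which yields (ii). A correlation inequality then shows that tail independence is the worst case, which yields (i).

The hypothesis can be checked from the tails. If $\mathbb P[W>x]$ is regularly varying with index $-\alpha$, where $0\le\alpha<1$, then Appendix C also shows that
$$d_0\sim\frac{1}{\Gamma(1+\alpha)\,\Gamma(1-\alpha)\,\mathbb P[W>\log\gamma]}.\tag{5}$$
The same holds for $d_C$ and $\Lambda$.

With finite divergences, Corollary 1 improves on `S-CuSum` for each fixed triple. The next result shows that the improvement is not uniform, even on three letters and with prescribed limiting divergences.

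**Theorem 4 (`S-CuSum` Optimality with Finite Divergences).** *Fix $J_0,J_C\in(0,\infty)$, and use the $\gamma$-dependent distributions (2) with $p_0=J_0/\log\gamma$ and $p_C=J_C/\log\gamma$. Then $I_0\to J_0$, $I_C\to J_C$, and*
$$V(\gamma)=d_0+d_C-o(1)=\frac{\log\gamma}{J_0}+\frac{\log\gamma}{J_C}-o(1).$$

The proof is in Appendix D. Along this family, the expression that bounds the delay of `S-CuSum` from above in [1, Theorem 3] is a first-order lower bound for all of $\mathcal C^*_\gamma$.

Finally, we show that `J-CuSum` cannot in general be tuned to attain $V(\gamma)$.

**Theorem 5 (`J-CuSum` Detection Delay Lower Bound).** *Let the thresholds $b_0,b_C>0$ depend on $\gamma$ in any way that puts `J-CuSum` in $\mathcal C^*_\gamma$.*

*(i) For $f_0=\mathcal N(0,1)$, $f_C=\mathcal N(1,1)$, $f_B=\mathcal N(1/2,1)$, its delay is at least $(64-o(1))\log\gamma$.*

*(ii) For the model (3) with $g$ the standard Cauchy density, its delay is at least $c\sqrt\gamma$, for some $c>0$ and all large $\gamma$.*

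The proof is in Appendix E. The second statistic can freeze during one pre-change excursion of the first, and a confusing change then completes the alarm. The theorem does not contradict the simulations in [1], which compare mean run lengths.

## VI. Examples

Consider the model (3). Under $\mathbb P$, the variables $W$ and $\Lambda$ are independent copies of $w(\xi)$, where $w=\log(g/\varphi)$ and $\xi$ has density $g$. Hence (4) holds and $d_0=d_C$. For each $g$ below, $w(x)\sim x^2/2$ as $|x|\to\infty$, so (5) and Theorem 3 apply.

- **Student noise.** Let $g$ be the Student density with $2\alpha$ degrees of freedom, $0<\alpha<1$. Then $\mathbb P[W>x]\sim cx^{-\alpha}$ for some $c>0$, and
$$\frac{V(\gamma)}{d_0}\to M_\alpha(1,1)=\exp\int_0^1\log\Big(2\cos\frac{\pi\alpha v}{2}\Big)dv .$$
This limit takes every value in $(1,2)$.

- **Cauchy noise.** Here $\alpha=1/2$ and $c=\sqrt2/\pi$, so $d_0\sim\sqrt{2\log\gamma}$. Integrating the series $\log(2\cos(\theta/2))=\sum_{k\ge1}(-1)^{k-1}\cos(k\theta)/k$ gives
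$$M_{1/2}(1,1)=e^{2G/\pi}=1.7916\ldots,$$
where $G$ is Catalan's constant.

- **Logarithmic tails.** Let $g(x)=1/\big(2(e+|x|)\log^2(e+|x|)\big)$. Then $\mathbb P[W>x]\sim2/\log x$ and $\alpha=0$. For this fixed triple, `S-CuSum` is first-order optimal.

The table lists first-order delays in $\mathcal C_\gamma^*$. Its first row is the Gaussian triple of Theorem 5(i), which is the Scenario 3 example of [1].

| Model | $d_0=d_C$ | Optimum | `S-CuSum` | `J-CuSum` |
|---|---|---|---|---|
| Gaussian | $8\log\gamma$ | $d_0$ | $2d_0$ | at least $8d_0$ |
| Cauchy | $\sqrt{2\log\gamma}$ | $e^{2G/\pi}d_0$ | $2d_0$ | at least $c\sqrt\gamma$ |
| Logarithmic tails | $\frac12\log\log\gamma$ | $2d_0$ | $2d_0$ | at least $2d_0$ |

## VII. Conclusion and Discussion

Under finite-horizon false alarm control, the two bounds of [1] are the endpoints of one formula. For regularly varying delays of index $\alpha$, the sum $d_0+d_C$ can be improved to $M_\alpha(d_0,d_C)$, and tail-independent likelihood ratios show that it can be improved no further. The factor two is therefore sharp over all distributions, although it disappears for each fixed triple with a finite divergence.

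Our evaluation uses the fact that there is only one confusing change, which reduces $Z_n$ to the maximum of a random walk. With several successive confusing changes, $Z_n$ becomes a directed first-passage time across several lines. We do not know a closed form for the optimal delay in that case.

## Appendix A: Proof of Theorem 1

**Lemma 1.** *(a) For every $\kappa>1/\min\{I_0,I_C\}$, where $1/\infty=0$, there is $K_\kappa<\infty$ such that $H(b)\le\kappa b^++K_\kappa$ for all real $b$.*

*(b) If $T$ is a stopping time with $\mathbb E[T]<\infty$, then $H(b)\le\mathbb E[T]+\mathbb E[H(b-Z_T)]$.*

*Proof.* (a) Since $\mathbb E e^{-W}=1$, monotone convergence gives $(1-\mathbb E e^{-\lambda W})/\lambda\uparrow I_0$ as $\lambda\downarrow0$. The same holds for $\Lambda$ and $I_C$. So there are $\lambda\in(0,1)$ and $\delta>0$ such that $\mathbb E e^{-\lambda W}$ and $\mathbb E e^{-\lambda\Lambda}$ are both at most $e^{-\lambda/\kappa-\delta}$. For $n\ge\kappa b^+$, a union bound over $j$ and Markov's inequality give
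$$\mathbb P[Z_n<b]\le(n+1)e^{\lambda b-n\lambda/\kappa-n\delta}\le(n+1)e^{-n\delta}.$$
Summing over these $n$, and bounding the other terms by one, proves (a).

(b) A sum that switches at most once from $W$ to $\Lambda$ has the same form on every subinterval. Hence $Z_{T+n}\ge Z_T+Z_{T,T+n}$, and
$$\sum_{n\ge0}\mathbf 1\{Z_n<b\}\le T+\sum_{n\ge0}\mathbf 1\{Z_{T,T+n}<b-Z_T\}.$$
The observations after $T$ are i.i.d. and independent of $Z_T$. Taking expectations proves (b). ∎

Let $b=\log\gamma$ and $T\in\mathcal C^*_\gamma$. We may assume $\mathbb E[T]\le H(b)$, since otherwise there is nothing to prove. On the first $n$ observations, $e^{-(S_j+U_n-U_j)}$ is the likelihood ratio of $\mathbb P_{j+1,f_C}$ to $\mathbb P$. By (1),
$$\mathbb E\big[e^{-Z_n};\,T=n\big]\le\sum_{j=0}^n\mathbb P_{j+1,f_C}[T=n]\le\frac{n(n+1)}{\gamma}.\tag{6}$$
Thus $\eta=e^{b-Z_T}T^{-4}$ satisfies $\mathbb E\eta\le\sum_{n\ge1}(n+1)/n^3<3$. Since $(b-Z_T)^+\le\eta+4\log T$, Jensen's inequality gives
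$$\mathbb E(b-Z_T)^+\le3+4\log H(b).$$
The two parts of Lemma 1 now yield
$$H(b)\le\mathbb E[T]+\kappa\big(3+4\log H(b)\big)+K_\kappa .\qquad∎$$

## Appendix B: Proof of Theorem 2 and Corollary 1

**False alarms.** Fix $1\le\nu\le\infty$. Let $\ell[t]=W[t]$ for $t<\nu$ and $\ell[t]=\Lambda[t]$ for $t\ge\nu$. Starting from zero, define the CuSum and Shiryaev–Roberts statistics
$$L[t]=(L[t-1]+\ell[t])^+,\qquad R[t]=(1+R[t-1])e^{\ell[t]}.$$
By induction, $e^{L[t]}\le\max\{1,R[t]\}$. Under $\mathbb P_{\nu,f_C}$, the process $R[t]-t$ is a martingale. For $\sigma=\inf\{t:L[t]\ge\log\gamma\}$, optional stopping gives
$$\gamma\,\mathbb P_{\nu,f_C}[\sigma\le n]\le\mathbb E_{\nu,f_C}\big[R[\sigma\wedge n]\big]=\mathbb E_{\nu,f_C}[\sigma\wedge n]\le n .$$
If $\sigma$ is almost surely finite, letting $n\to\infty$ gives $\mathbb E_{\nu,f_C}[\sigma]\ge\gamma$. Otherwise its mean is infinite. It remains to check that neither procedure stops before $\sigma$.

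For `Cap-CuSum`, we have $Y[t]\le A[t]=L[t]$ when $t<\nu$, and the recursion preserves $Y[t]\le L[t]$ for $t\ge\nu$. For `S-CuSum`, a first stage that ends before $\nu$ ends at $\sigma$. In the other case, the second stage uses only times $t\geq\nu$, so its statistic is at most $L[t]$.

**Delay.** For $n>k$,
$$Z_{k,n}=\min\{Z_{k,n-1}+\Lambda[n],\ S_n-S_k\}.$$
Since $Y[k]\ge0=Z_{k,k}$ and $A[n]\ge S_n-S_k$, induction gives $Y[n]\ge Z_{k,n}$. Take $k=\nu-1$ and condition on any history with no alarm before $\nu$. Under $\mathbb P_{\nu,f_B}$, the conditional probability that $T_{\texttt{Cap}}-\nu+1>n$ is then at most $\mathbb P[Z_n<\log\gamma]$. Summing over $n\ge0$ completes the proof of Theorem 2.

**Corollary 1.** Since $H(b)\to\infty$, Theorems 1 and 2 give the first assertion. Put
$$H_0(b)=\sum_{n\ge0}\mathbb P[S_n<b],\qquad H_C(b)=\sum_{n\ge0}\mathbb P[U_n<b].$$
When $f_C=f_0$, `Cap-CuSum` is the standard CuSum. Applying the two theorems to the triples $(f_0,f_0,f_B)$ and $(f_C,f_C,f_B)$ therefore gives
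$$d_0\sim H_0(\log\gamma),\qquad d_C\sim H_C(\log\gamma).\tag{7}$$
The lower bound on $V$ follows from $Z_n\le\min\{S_n,U_n\}$. The upper bound holds because `S-CuSum` is in $\mathcal C^*_\gamma$.

If $I=\min\{I_0,I_C\}<\infty$, Lemma 1(a) gives $H(b)\le(1+o(1))b/I$. The law of large numbers gives $\max\{H_0(b),H_C(b)\}\ge(1-o(1))b/I$. ∎

## Appendix C: Proof of Theorem 3

We first compute the transform $\widehat H(\lambda)=\sum_{n\ge0}\mathbb E e^{-\lambda Z_n}$. Write
$$\Psi(z,z')=1-\mathbb E e^{-zW-z'\Lambda},\qquad\psi_0(z)=\Psi(z,0),\qquad\psi_C(z)=\Psi(0,z),$$
$$\zeta_u=\frac{1+i\tan u}{2}=\frac{e^{iu}}{2\cos u},\qquad |u|<\frac\pi2 .$$

**Lemma 2.** *Let $(W[t],\Lambda[t])$ be any i.i.d. real pairs, and let $\lambda>0$ satisfy $\psi_0(\lambda),\psi_C(\lambda)>0$. Then, for $0<r\le1$,*
$$\sum_{n\ge0}r^n\,\mathbb E e^{-\lambda Z_n}=\exp\sum_{n\ge1}\frac{r^n}{n}\,\mathbb E e^{-\lambda\min\{S_n,U_n\}},\tag{8}$$
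*and*
$$\widehat H(\lambda)=\frac{1}{\psi_0(\lambda)\psi_C(\lambda)}\exp\Big\{\frac1\pi\int_{-\pi/2}^{\pi/2}\log\big|\Psi(\lambda\zeta_u,\lambda\bar\zeta_u)\big|\,du\Big\}.\tag{9}$$

*Proof.* Spitzer's identity [13] states that a random walk $D_n$ with $D_0=0$ satisfies
$$\sum_{n\ge0}r^n\,\mathbb E e^{\lambda\max_{0\le j\le n}D_j}=\exp\sum_{n\ge1}\frac{r^n}{n}\,\mathbb E e^{\lambda D_n^+}.$$
Coefficient by coefficient, this is an identity between measures, so it holds for real $\lambda$ as an identity of power series with nonnegative coefficients.

Take $D_n=U_n-S_n$, so that
$$Z_n=U_n-\max_{0\le j\le n}D_j,\qquad \min\{S_n,U_n\}=U_n-D_n^+ .$$
Apply the identity after tilting each pair by the density $e^{-\lambda\Lambda}/\mathbb E e^{-\lambda\Lambda}$, with $r$ replaced by $r\,\mathbb E e^{-\lambda\Lambda}$. This gives (8).

The characteristic function of the Cauchy law gives, for real $x,y$,
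$$e^{-\lambda\max\{x,y\}}=e^{-\lambda(x+y)/2}e^{-\lambda|x-y|/2}=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{-\lambda\zeta_ux-\lambda\bar\zeta_uy}\,du .$$
Since $e^{-\lambda\min\{x,y\}}=e^{-\lambda x}+e^{-\lambda y}-e^{-\lambda\max\{x,y\}}$, we obtain
$$\mathbb E e^{-\lambda\min\{S_n,U_n\}}=(1-\psi_0(\lambda))^n+(1-\psi_C(\lambda))^n-\frac1\pi\int_{-\pi/2}^{\pi/2}\big(1-\Psi(\lambda\zeta_u,\lambda\bar\zeta_u)\big)^n du .$$
Moreover,
$$\big|1-\Psi(\lambda\zeta_u,\lambda\bar\zeta_u)\big|\le\mathbb E e^{-\lambda(W+\Lambda)/2}\le1-\tfrac12\big(\psi_0(\lambda)+\psi_C(\lambda)\big)<1.\tag{10}$$
We may therefore divide by $n$ and sum under the integral. Taking real parts and using (8) with $r=1$ gives (9). ∎

We also use Karamata's Tauberian theorem [16, Theorem 1.7.1]. Let $F$ be the distribution function of a measure on $[0,\infty)$ with finite Laplace transform $\widehat F$, and let $\alpha\ge0$. Then $F(b)$ is regularly varying with index $\alpha$ if and only if $\widehat F(1/b)$ is, and in that case $\widehat F(1/b)\sim\Gamma(1+\alpha)F(b)$.

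If $I_0$ or $I_C$ is finite, then $\alpha=1$ and Theorem 3 follows from Corollary 1. So assume $I_0=I_C=\infty$, and write $b=\log\gamma$. By Corollary 1, it suffices to estimate $H(b)$.

**Step 1: Reduction to nonnegative increments.** Define $\tilde Z_n$ and $\tilde H$ from the positive parts $(W^+,\Lambda^+)$. Then $\tilde H\le H$. Since $\tilde Z_n$ is nondecreasing, $\tau=\inf\{n:\tilde Z_n\ge b\}$ has mean $\tilde H(b)$. Also
$$(b-Z_\tau)^+\le\tilde Z_\tau-Z_\tau\le\sum_{t\le\tau}\big(W[t]^-+\Lambda[t]^-\big).$$
We have $\mathbb E W^-\le\mathbb E e^{-W}=1$, and likewise for $\Lambda$. Wald's identity and Lemma 1 give
$$H(b)\le(1+2\kappa)\tilde H(b)+K_\kappa\qquad\text{for every }\kappa>0 .$$
Hence $H\sim\tilde H$. The same argument applies to $H_0$ and $H_C$.

From now on, we replace $W$ and $\Lambda$ by their positive parts and drop the tildes. This preserves (4) and (7).

**Step 2: The marginal transforms.** The transform of $H_0$ is $1/\psi_0$. By (7) and Karamata's theorem, $\psi_0(\lambda z)/\psi_0(\lambda)\to z^\alpha$ as $\lambda\downarrow0$ for every $z>0$, and
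$$1/\psi_0(1/b)\sim\Gamma(1+\alpha)\,d_0 .\tag{11}$$
For $\operatorname{Re}z\ge0$ and $x\ge0$,
$$|1-e^{-zx}|\le\min\{2,|z|x\}\le2(2+|z|)(1-e^{-x}).\tag{12}$$
So the analytic functions $z\mapsto\psi_0(\lambda z)/\psi_0(\lambda)$ are locally bounded on $\operatorname{Re}z>0$, uniformly in $\lambda$. By Vitali's theorem, they converge to $z^\alpha$ throughout this half-plane. The same statements hold for $\psi_C$.

To obtain (5), suppose instead that $\mathbb P[W>x]$ is regularly varying with index $-\alpha>-1$. Then $I_0=\infty$, and $\psi_0(1/b)\sim\Gamma(1-\alpha)\mathbb P[W>b]$ by [16, Corollary 8.1.7]. Karamata's theorem, Step 1, and (7) give (5).

**Step 3: Proof of (ii).** Put $s=\psi_0(\lambda)+\psi_C(\lambda)$. The means are infinite, so $\lambda=o(s)$ as $\lambda\downarrow0$. Together with (4), this gives
$$\mathbb E\big[1-e^{-\lambda\min\{W,\Lambda\}}\big]=\int_0^\infty\lambda e^{-\lambda x}\,\mathbb P[W>x,\ \Lambda>x]\,dx=o(s).$$
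Now write
$$\Psi(z,z')=\psi_0(z)+\psi_C(z')-\mathbb E\big[(1-e^{-zW})(1-e^{-z'\Lambda})\big]$$
and take $(z,z')=(\lambda\zeta_u,\lambda\bar\zeta_u)$ with $u$ fixed. In the last term, bound the factor containing the smaller of $W,\Lambda$ by (12), and the other factor by $2$. The term is then $o(s)$. By Step 2,
$$\Psi(\lambda\zeta_u,\lambda\bar\zeta_u)=\psi_0(\lambda)\zeta_u^\alpha+\psi_C(\lambda)\bar\zeta_u^{\,\alpha}+o(s).$$

By (10), (12), and the inequality $|1-xy|\le|1-x|+|1-y|$ for $|x|\le1$,
$$\tfrac12\le\big|\Psi(\lambda\zeta_u,\lambda\bar\zeta_u)\big|/s\le2(2+|\zeta_u|).$$
The logarithm of the upper bound is integrable in $u$. Take any sequence $\lambda\downarrow0$ along which $\psi_0(\lambda)/s$ tends to a limit $p\in[0,1]$. Dominated convergence and $\int_{-\pi/2}^{\pi/2}\log(2\cos u)\,du=0$ give
$$\frac1\pi\int_{-\pi/2}^{\pi/2}\log\frac{|\Psi(\lambda\zeta_u,\lambda\bar\zeta_u)|}{s}\,du\ \to\ \frac1\pi\int_{-\pi/2}^{\pi/2}\log\big|pe^{i\alpha u}+(1-p)e^{-i\alpha u}\big|\,du .$$
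The substitution $v=2|u|/\pi$ shows that the limit is $\log M_\alpha(p,1-p)$.

The function $M_\alpha$ is symmetric and homogeneous of degree one, and $M_\alpha(p,1-p)$ is continuous and positive on $[0,1]$. Every sequence $\lambda\downarrow0$ has a subsequence of the kind just considered, so (9) yields
$$\widehat H(\lambda)\sim\frac{M_\alpha(\psi_0(\lambda),\psi_C(\lambda))}{\psi_0(\lambda)\psi_C(\lambda)}=M_\alpha\Big(\frac1{\psi_0(\lambda)},\frac1{\psi_C(\lambda)}\Big).$$
The same properties show that $M_\alpha$ preserves asymptotic equivalence of its arguments. By (11),
$$\widehat H(1/b)\sim\Gamma(1+\alpha)M_\alpha(d_0,d_C),$$
and the right side is regularly varying with index $\alpha$. Karamata's theorem gives $H(b)\sim M_\alpha(d_0,d_C)$, which proves (ii).

**Step 4: Proof of (i).** Now drop (4). Let $(W',\Lambda')$ equal $(W,0)$ or $(0,\Lambda)$ according to an independent fair coin, and mark the corresponding quantities with primes. This pair satisfies (4), and $\psi_0'=\psi_0/2$, $\psi_C'=\psi_C/2$. Apart from (4), Step 3 used only nonnegativity, infinite means, and the asymptotics of the marginal transforms. It therefore gives
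$$H'(b)\sim2M_\alpha(d_0,d_C).$$
We finish by showing that $H(b)\le H'(b)/2$.

Fix $q>0$ and let $r=1/(1+q)$. Let $N$ be independent of the observations, with $\mathbb P[N=n]=(1-r)r^n$ for $n\ge0$. By (8), $Z_N$ is compound Poisson, and the intensity of its jumps above $x\geq0$ is
$$\mu(x)=\sum_{n\ge1}\frac{r^n}{n}\,\mathbb P[S_n>x,\ U_n>x]=\int_0^\infty e^{-qt}\,\mathbb P[S(t)>x,\ U(t)>x]\,\frac{dt}{t}.$$
Here $(S(t),U(t))$ is the sum of an independent Poisson$(t)$ number of pairs $(W,\Lambda)$.

For the primed pairs, use $r'=2/(2+q)$ and a Poisson$(2t)$ number of terms. By Poisson thinning, the two coordinates of this sum are independent and have the laws of $S(t)$ and $U(t)$. Hence
$$\mu'(x)=\int_0^\infty e^{-qt}\,\mathbb P[S(t)>x]\,\mathbb P[U(t)>x]\,\frac{dt}{t}.$$

The Harris–FKG inequality [17, Theorem 20.4] states that increasing events of a Poisson point process are nonnegatively correlated. Because $W,\Lambda\ge0$, the events $\{S(t)>x\}$ and $\{U(t)>x\}$ are increasing in the point process of pairs. Thus $\mu\ge\mu'$.

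Realize the jumps of $Z_N$ and $Z'_{N'}$ by applying the generalized inverses of $\mu$ and $\mu'$ to the points of one unit-rate Poisson process on $(0,\infty)$. In this coupling, $Z_N\ge Z'_{N'}$. Therefore
$$\frac{q}{1+q}\sum_{n\ge0}r^n\,\mathbb P[Z_n<b]\le\frac{q}{2+q}\sum_{n\ge0}(r')^n\,\mathbb P[Z_n'<b].$$
Dividing by $q$ and letting $q\downarrow0$ gives $H(b)\le H'(b)/2$. ∎

## Appendix D: Proof of Theorem 4

Let $b=\log\gamma$. The pair $(W,\Lambda)$ equals $(b,0)$ at $\mathsf a$ and $(0,b)$ at $\mathsf c$. At $\mathsf o$, both coordinates are negative and $O(1/b)$. Hence $I_0=J_0+O(1/b)$ and $I_C=J_C+O(1/b)$.

The two standard CuSums stop at the first $\mathsf a$ and the first $\mathsf c$, so $d_0=b/J_0$ and $d_C=b/J_C$. `S-CuSum` stops at the time $\sigma$ of the first $\mathsf c$ after the first $\mathsf a$. By Theorem 2, $V(\gamma)\le d_0+d_C$.

If $n<\sigma$, then $Z_n\le0$. To see this, take $j$ just before the first $\mathsf a$, or $j=n$ if no $\mathsf a$ has occurred. So for $T\in\mathcal C^*_\gamma$, inequality (6) gives
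$$\mathbb P[T=n<\sigma]\le n(n+1)/\gamma .$$
With $m=\lceil b^2\rceil$, it follows that $\mathbb P[T<\sigma\wedge m]\le m^3/\gamma$, and
$$\mathbb E[T]\ge\mathbb E[\sigma\wedge m]-m^4/\gamma=d_0+d_C-o(1).$$
The last step holds because $\sigma$ is the sum of two geometric variables with means $O(b)$. ∎

## Appendix E: Proof of Theorem 5

Write $T$ for the `J-CuSum` stopping time. Until it first reaches its threshold, each of its statistics is at most the corresponding standard CuSum. Hence
$$\mathrm{WADD}(T)\ge\max\{d_0(e^{b_0}),\,d_C(e^{b_C})\}.\tag{13}$$

**(i)** Here $W[t]=X_t/2-1/8$, $\Lambda[t]=3/8-X_t/2$, and $I_0=I_C=1/8$. By (13), it suffices to prove that $\max\{b_0,b_C\}\ge(8-o(1))\log\gamma$. We may assume that both thresholds are at most $8\log\gamma$.

Fix $m\in(1/4,3/4)$ and $\epsilon>0$ with $h=3/8-m/2-\epsilon>0$. For a sufficiently large constant $n_0$, put
$$n=\lceil b_C/h\rceil+n_0,\qquad n'=\lceil3b_0\rceil+n_0 .$$
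Let $\mathbb Q$ make $X_1,\dots,X_n$ i.i.d. $\mathcal N(m,1)$. Let $E$ be the event that:

- $S_k>0$ for all $1\le k\le n$;
- $U_n\ge nh$;
- the log-likelihood ratio of $\mathbb Q$ to $f_0^{\otimes n}$ is at most $n(m^2/2+\epsilon)$.

Under $\mathbb Q$, the walk $S_k$ has positive drift, and such a walk stays positive forever with positive probability. The other two conditions hold with probability tending to one as $n\to\infty$. Thus $\mathbb Q[E]\ge c$ for some $c>0$ that does not depend on the thresholds, and
$$\mathbb P_{n+1,f_C}[E]\ge c\,e^{-n(m^2/2+\epsilon)} .$$
On $E$, there is no reset up to time $n$, so the second statistic has frozen at or above $b_C$.

After the confusing change at $n+1$, the increments $W[t]$ have mean $3/8>1/3$. With probability at least some $c'>0$, independently of $E$, their partial sums stay positive and reach $b_0$ within $n'$ steps. In that case $T\le n+n'$. By (1),
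$$cc'e^{-n(m^2/2+\epsilon)}\le\frac{n+n'}{\gamma}=\frac{O(\log\gamma)}{\gamma}.$$
Therefore
$$b_C\ge(1-o(1))\,\frac{h}{m^2/2+\epsilon}\,\log\gamma .$$
As $m\downarrow1/4$ and $\epsilon\downarrow0$, the coefficient tends to $(1/4)/(1/32)=8$.

**(ii)** Under $\mathbb P_{2,f_C}$, the events $\{W[1]>0\}$, $\{\Lambda[1]\ge b_C\}$, and $\{W[2]\ge b_0\}$ are independent, and together they force $T\le2$. The first has a fixed positive probability. The other two concern Cauchy readings, so their probabilities are at least constant multiples of $(1+b_C)^{-1/2}$ and $(1+b_0)^{-1/2}$.

By (1), the product of the three probabilities is at most $2/\gamma$. Hence $\max\{b_0,b_C\}\ge c''\gamma$ for some $c''>0$ and all large $\gamma$. Since $d_0(e^x)=d_C(e^x)\sim\sqrt{2x}$ by (5), the claim follows from (13). ∎
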